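# Breakdown of the Mean-Field Limit in Gated Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field limit describes a wide two-layer network as a distribution of units transported by gradient flow. It is known to exist when the output of a unit grows at most quadratically in its weights. Units in current use, such as SwiGLU and squared ReLU, grow cubically, and we prove that for them it does not exist. Our tool is an effect identified in tensor factorization: large components move so much faster than small ones that the largest is learned before the others respond. At width $R$, the extremes of a Gaussian initialization play the role of the large component. The loss drops abruptly at an explicit time of order $1/\sqrt{\log R}$, and the drop is caused by $R^{o(1)}$ units whose weights reach size $R^{1/3+o(1)}$. Under a smoothness condition, the mean-field equation also breaks down for initializations of bounded support. For linearly independent inputs we identify the actual limit: the loss vanishes at every positive time, while the distribution of weights never moves. The breakdown occurs at every growth exponent above two.

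## 1 Introduction

Much of the theory of feature learning rests on the *mean-field limit* (Chizat & Bach, 2018; Mei et al., 2018; Rotskoff & Vanden-Eijnden, 2018; Sirignano & Spiliopoulos, 2020). One writes a two-layer network as an average of $R$ units, scales the learning rate by $R$, and lets $R\to\infty$. Each unit then has negligible influence on the output, and training converges to a deterministic evolution of the distribution of weights.

For unconstrained weights, the theorems behind this picture restrict the growth of a unit. A recent and general one is due to Petit et al. (2026, Theorem 1). It gives global existence, uniqueness and convergence of finite networks from any sub-Gaussian initialization, provided that the derivative of a unit and its local Lipschitz constant grow at most linearly. This covers classical units $a\,\sigma(\langle u,x\rangle)$ with activations such as SiLU and GELU. It excludes *gated* units $a\langle v,x\rangle\sigma(\langle u,x\rangle)$ (Shazeer, 2020) and squared ReLU units (So et al., 2021), which have replaced classical ones in many language models. To our knowledge, it has been open whether gradient flow on these networks has a mean-field limit. One might expect that it does: Gaussian weights have all moments, and a limit exists for any fixed number of discrete gradient steps (Yang & Hu, 2021).

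In this paper we answer the question negatively, using an idea from the study of implicit regularization. Razin et al. (2021) showed that the components of a tensor factorization grow at a superlinear rate. As the initialization scale tends to zero, a leading component therefore reaches macroscopic size while all others are still microscopic. We show that *width* can take the place of initialization scale. A Gaussian sample of size $R$ contains units of norm about $\sqrt{2\log R}$ pointing in every direction, and one of them takes over the network before a typical unit has moved.

We prove three theorems for units whose growth exponent is $N>2$.

1. The output stays at its initial value until an explicit time $t_R\asymp(\log R)^{-(N-2)/2}$. The loss then drops by a constant, through the action of $R^{o(1)}$ units.
2. Under a smoothness condition, bounding the support of the initialization only postpones the breakdown of the mean-field equation.
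3. For gated and power units with linearly independent inputs, any prescribed loss is reached in time $O(t_R)$.

Section 2 sets up the model, and Section 3 analyzes a single large unit. Section 4 proves the breakdown, and Section 5 identifies the limit. Section 6 discusses earlier work, and Section 7 lists what remains open. Complete proofs are in Appendix A.

## 2 Networks With Superquadratic Units

Fix $n$ training examples. A *unit* is a map $\psi:\mathbb R^m\to\mathbb R^n$ sending weights to outputs on these examples. A network of width $R$ has output
$$f=\frac1R\sum_{r=1}^R\psi(\theta_r).$$
Let $\mathcal L:\mathbb R^n\to\mathbb R_{\ge0}$ be a continuously differentiable loss. In the mean-field time scale, gradient flow reads
$$\frac{d}{dt}\theta_r(t)=D\psi(\theta_r(t))^\top g(t),\qquad g(t):=-\nabla\mathcal L(f(t)).\tag{1}$$
We call $g$ the *residual*. Along the flow,
$$\frac{d}{dt}\mathcal L(f)=-\frac1R\sum_r\|\theta_r'\|^2,\qquad \frac1R\sum_r\sup_{s\le t}\|\theta_r(s)-\theta_r(0)\|^2\le t\,\mathcal L(f(0)),\tag{2}$$
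where the second relation follows from the first by Cauchy–Schwarz. Thus solutions exist for all time at every finite width. If there are several, our results apply to each.

The initial weights are the first $R$ terms of an infinite sequence of independent standard Gaussian vectors. All limits are taken with the unit, data and loss fixed.

**Definition 1.** A *mean-field solution* on $[0,T]$ from a law $\mu$ consists of a continuous curve $f:[0,T]\to\mathbb R^n$ and a measurable family of paths $\theta(\cdot)$ on $[0,T]$, one for $\mu$-almost every initial point. The paths solve (1) with $g=-\nabla\mathcal L(f)$, and $f(t)=\mathbb E_{\theta(0)\sim\mu}\,\psi(\theta(t))$.

This is the usual Wasserstein gradient flow written along characteristics. When $D\psi$ is locally Lipschitz, every weak solution of the corresponding continuity equation with integrable velocity and continuous output has this form (Ambrosio et al., 2008, Proposition 8.1.8).

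We assume that the unit is asymptotically homogeneous, possibly with kinks. Given finitely many linear forms on $\mathbb R^m$, a *face* is a nonempty set obtained by prescribing the sign ($+$, $-$ or $0$) of each form.

**Assumption 1.** The unit is $C^1$, and $\|D\psi(\theta)\|\le C(1+\|\theta\|)^{N-1}$ for a real $N>2$. There are finitely many linear forms and a continuous, positively $N$-homogeneous map $\bar\psi$, which is $C^\infty$ on each face away from the origin, with the following property. If $\rho_j\to\infty$ and unit vectors $\omega_j$ converge to $\omega$, then
$$\rho_j^{-N}\psi(\rho_j\omega_j)\to\bar\psi(\omega),\qquad \rho_j^{1-N}D\psi(\rho_j\omega_j)\,\xi\to\partial_\xi\bar\psi(\omega)$$
for every $\xi$ in the span of the face containing $\omega$.

Let $Z$ be a standard Gaussian vector, $f_0:=\mathbb E\psi(Z)$ and $g_0:=-\nabla\mathcal L(f_0)$. Define the *alignment* of a unit, and its maximum, by
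$$\gamma(\theta):=\langle g_0,\bar\psi(\theta/\|\theta\|)\rangle,\qquad \gamma^*:=\max_{\|\omega\|=1}\gamma(\omega).$$

**Assumption 2.** $\gamma^*>0$.

Both assumptions are in force throughout the paper.

### 2.1 Examples

The following units satisfy Assumption 1 and have $f_0=0$ (Subappendix A.2).

- **Gated units** ($N=3$): $\psi_i(a,v,u)=a\langle v,x_i\rangle\sigma(\langle u,x_i\rangle)$. Here $\sigma\in C^2$ and $z\sigma'(z)-\sigma(z)$ is bounded. As $z\to\pm\infty$, we require $z\sigma''(z)\to0$ and $\sigma'(z)\to s_\pm$, with $(s_+,s_-)\ne(0,0)$. This includes SwiGLU, GEGLU and bilinear units.
- **Power units** ($N=p+1$): $\psi_i(a,u)=a\langle u,x_i\rangle_+^p$ with $p>1$. Squared ReLU is the case $p=2$.
- **Components of a tensor factorization** of order $N\ge3$: $\psi_i(w^1,\dots,w^N)=\prod_k\langle w^k,x_i^k\rangle$.

For SwiGLU, GEGLU and power units, Assumption 2 holds whenever $g_0\neq0$ and the inputs are nonzero and pairwise non-parallel.

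## 3 Dynamical Characterization

Units interact only through the residual, so we first study one unit under a prescribed residual. A *driven path* is a solution of $\theta'=D\psi(\theta)^\top g(t)$ for some continuous $g$. It is *$\eta$-driven* if $\|g(t)-g_0\|\le\eta$ throughout. We measure size by the *clock*
$$h(\theta):=\frac{\|\theta\|^{2-N}}{N(N-2)},$$
which is positive and tends to zero as the unit diverges.

**Lemma 1.** *For every $\epsilon>0$ there are $\eta,\rho_0>0$ such that along any $\eta$-driven path,*
$$\Big|\frac{d}{dt}h(\theta)+\gamma(\theta)\Big|\le\epsilon\qquad\text{whenever }\|\theta\|\ge\rho_0 .$$
*Along any driven path, $|\frac{d}{dt}h(\theta)|\le C\|g\|$ whenever $\|\theta\|\ge1$.*

*Proof sketch (full proof in Subappendix A.3).* Differentiate, and apply Euler's identity to $\bar\psi$. ∎

This extends the equation for component norms in Razin et al. (2021, Corollary 1): the clock runs down at a rate equal to the alignment. Those authors use the Huber loss to make the residual exactly constant, in which case alignment cannot decrease. Our residual varies, so we need a robust substitute.

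**Lemma 2.** *Let $0<\kappa_1<\kappa_2<\gamma^*$. There are $\eta,\rho_0>0$ such that the following holds. If an $\eta$-driven path on $[t_0,t_1]$ has $\|\theta(t_0)\|\ge\rho_0$ and $\gamma(\theta(t_0))\ge\kappa_2$, then $\gamma(\theta)\ge\kappa_1$ and $\frac{d}{dt}h(\theta)\le-\kappa_1$ on $[t_0,t_1]$. In particular,*
$$t_1-t_0<h(\theta(t_0))/\kappa_1 .$$

*Proof sketch (full proof in Subappendix A.3).* Choose a level between $\kappa_1$ and $\kappa_2$ that is a regular value of the alignment on every face. A large unit can cross this level only upward. ∎

Neither lemma uses the definition of $g_0$. Both hold for any reference vector whose maximal alignment is positive.

**Corollary 1.** *There is no mean-field solution from the standard Gaussian law on any interval $[0,T]$ with $T>0$.*

*Proof.* Take $\eta,\rho_0$ from Lemma 2 with $(\kappa_1,\kappa_2)=(\gamma^*/4,\gamma^*/2)$. By continuity, the paths of a solution would be $\eta$-driven on some interval $[0,T']$ with $T'>0$. Initial points with $\|\theta\|\ge\rho_0$, $\gamma\ge\kappa_2$ and $h\le\kappa_1T'$ have positive Gaussian measure. By Lemma 2, none of them has a path on $[0,T']$. ∎

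## 4 Breakdown of the Mean-Field Limit

Corollary 1 concerns an equation. It leaves open that finite networks have a continuous limit, with diverging units too rare to matter. It also relies on the unbounded support of the Gaussian. We address both points.

### 4.1 Finite Networks

Set
$$\lambda_R:=\sqrt{2\log R},\qquad \beta:=N(N-2)\gamma^*,\qquad t_R:=\lambda_R^{2-N}/\beta .$$
For gated and squared ReLU units, $t_R=1/(3\gamma^*\sqrt{2\log R})$.

**Theorem 1.** *There are $\delta_0,c>0$ such that the following holds almost surely. Fix any $\delta\in(0,\delta_0]$ and let $\tau:=\inf\{t:\|f(t)-f_0\|\ge\delta\}$. Then, as $R\to\infty$:*

*(i) $\tau/t_R\to1$;*

*(ii) $\mathcal L(f(\tau))\le\mathcal L(f_0)-c\delta$ for all large $R$;*

*(iii) $\max_r\|\theta_r(\tau)\|=R^{1/N+o(1)}$, and for every $\epsilon>0$ there are sets $S$ of at most $R^\epsilon$ units with*
$$f(\tau)-f_0=\frac1R\sum_{r\in S}\psi(\theta_r(\tau))+o(1).\tag{3}$$

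*Proof sketch (full proof in Subappendix A.4).* The smallest initial clocks are $(1+o(1))\gamma^*t_R$, and some of them belong to units of almost maximal alignment. The output must move before these clocks run out. Conversely, it cannot move until some clock has almost run out. Only units that start almost extremal achieve this in time. All of them are positively aligned, so their contributions cannot cancel. ∎

Since the loss is non-increasing, Theorem 1 implies
$$\mathcal L(f(0))\to\mathcal L(f_0),\qquad \limsup_{R\to\infty}\mathcal L(f(t))\le\mathcal L(f_0)-c\delta_0\quad\text{for every }t>0.$$
Hence no subsequence of the loss curves has a continuous limit, whatever equation one proposes for it. The exponent two is the exact threshold. For instance, the unit $a\,\mathrm{softplus}(\langle u,x\rangle)^p$ is covered by Petit et al. (2026) when $p=1$, and satisfies Assumption 1 for every $p>1$.

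### 4.2 Bounded Initialization

Fix $k\ge 2N/(N-2)$, and let $\mu_A$ be the law with density proportional to
$$(1-\|\theta\|/A)_+^k\,e^{-\|\theta\|^2/2}.$$
All initial clocks are now bounded below. The question is whether the leading units, as they grow, change the residual in time to stop themselves. We show that they do not, provided the best directions avoid the kinks of $\bar\psi$. Let $\mathcal M$ be the set of unit vectors with alignment $\gamma^*$, and let $\psi_\rho(\theta):=\rho^{-N}\psi(\rho\theta)$.

**Assumption 3.** On a neighborhood of $\mathcal M$, the maps $\psi_\rho$ are $C^2$ for large $\rho$ and converge to $\bar\psi$ in $C^2$.

This holds for all data in the case of bilinear units and tensor factorization. For gated and power units, it holds whenever $\langle u,x_i\rangle\neq0$ for all $i$ at every point of $\mathcal M$.

**Theorem 2.** *Under Assumption 3, for every $\epsilon>0$ and all sufficiently large $A$, there is no mean-field solution from $\mu_A$ on $[0,(1+\epsilon)A^{2-N}/\beta]$.*

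*Proof sketch (full proof in Subappendix A.5).* A well-aligned unit cannot become very large unless a slightly scaled-up copy of it has already diverged. So while a solution exists, the size of each unit is controlled by its initial distance from the edge of the support. Integrating this bound shows that the output barely moves. Lemma 2 then forces a positive mass of units to diverge. ∎

## 5 Instantaneous Training

Theorem 1 describes the first drop of the loss. For linearly independent inputs, the rest of training happens on the same vanishing time scale.

**Theorem 3.** *Consider gated or power units with linearly independent inputs. Let $\mathcal L(f)=\sum_i\ell_i(f_i)$, where $\ell_i(z)=\frac12(z-y_i)^2$, or $\ell_i(z)=\log(1+e^{-y_iz})$ with $y_i=\pm1$. For every $\epsilon>0$ there are $B,c>0$ such that almost surely:*

*(i) $\mathcal L(f(Bt_R))\le\epsilon$ for all large $R$;*

*(ii) the output at time $Bt_R$ changes by $o(1)$ if all units are set to zero except the $\lceil R^{1-c}\rceil$ of largest initial norm.*

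*Moreover, almost surely, for every fixed $t>0$,*
$$\mathcal L(f(t))\to0\qquad\text{and}\qquad\frac1R\sum_r\|\theta_r(t)-\theta_r(0)\|^2\to0 .\tag{4}$$

*Proof sketch (full proof in Subappendix A.6).* At any fixed multiple of $t_R$, there are units in all directions that have barely moved and whose clocks are comparable to the elapsed time. By Lemma 2, a residual bounded away from zero must therefore change substantially whenever time grows by a fixed factor. Linear independence, combined with conservation laws, limits the number of such changes. ∎

By (4), the distribution of weights converges to the initial Gaussian in the Wasserstein-2 distance at every time. This distribution is the state variable of mean-field theory, and it records nothing of what the network has learned.

## 6 Related Work

Mean-field limits for ReLU networks were studied by Wojtowytsch (2020), and uniform-in-time approximation by Glasgow & Bruna (2026). The positive result closest to our setting is that of Petit et al. (2026). Their growth condition cannot be relaxed to any larger exponent, by Theorem 1. The regular-value argument in Lemma 2 adapts the escape regions of Chizat & Bach (2018) and their asymptotically homogeneous version in Petit et al. (2026). In those works, escape takes infinite time and excludes suboptimal limits. Here it takes finite time. Linear independence of inputs was used for global convergence under mean-field scaling by Chen et al. (2022).

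The competition between superlinearly growing components comes from Razin et al. (2021). Related analyses of small initialization include Kumar & Haupt (2024) and Kunin et al. (2025). Yarotsky et al. (2026b) describe the full trajectory for diagonal tensors through activation clocks, and obtain a sharp transition with an inverse square-root logarithmic factor from Gaussian extremes. They send the initialization scale to zero before the system size grows. We keep the mean-field scaling, and Theorem 1 allows general data and non-polynomial units. Yarotsky et al. (2026a) identify a mean-field regime for tensor factorization through formal power series, with the dimension growing as well. The conservation laws we use are of the kind found by Du et al. (2018).

Our results do not conflict with Yang & Hu (2021), who fix the step size and the number of steps before taking the width to infinity. The phenomenon resembles instantaneous gelation in coagulation equations (van Dongen, 1987; Carr & da Costa, 1992). Outliers in SwiGLU networks have been observed in practice and attributed to weight alignment (Fishman et al., 2025), in a training regime different from ours.

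## 7 Conclusion

Under Gaussian initialization, gradient flow on networks with superquadratic units has no continuous mean-field limit. The mechanism that favors low rank in tensor factorization makes a vanishing fraction of the units act before the rest can move.

Two restrictions remain. We have not proved Theorem 3 for linearly dependent inputs, where oscillations of the residual must be controlled by other means. We have also not proved Theorem 2 when a maximally aligned direction lies on a kink. All our statements are asymptotic for fixed data, and $t_R$ decays very slowly. They make no prediction for practical widths, fixed step sizes or adaptive optimizers.

## References

- Ambrosio, L., Gigli, N., Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- Carr, J., da Costa, F. P. Instantaneous gelation in coagulation dynamics. *ZAMP*, 1992.
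- Chen, Z., Vanden-Eijnden, E., Bruna, J. On feature learning in neural networks with global convergence guarantees. *ICLR*, 2022.
- Chizat, L., Bach, F. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- Du, S. S., Hu, W., Lee, J. D. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- Fishman, M., Chmiel, B., Banner, R., Soudry, D. Scaling FP8 training to trillion-token LLMs. *ICLR*, 2025.
- Glasgow, M., Bruna, J. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.
- Kumar, A., Haupt, J. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv preprint, 2024.
- Kunin, D., et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. *NeurIPS*, 2025.
- Mei, S., Montanari, A., Nguyen, P.-M. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
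- Petit, R., Poon, C., Peyré, G. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
- Razin, N., Maman, A., Cohen, N. Implicit regularization in tensor factorization. *ICML*, 2021.
- Rotskoff, G., Vanden-Eijnden, E. Parameters as interacting particles. *NeurIPS*, 2018.
- Shazeer, N. GLU variants improve Transformer. arXiv:2002.05202, 2020.
- Sirignano, J., Spiliopoulos, K. Mean field analysis of neural networks: a law of large numbers. *SIAM J. Appl. Math.*, 2020.
- So, D., et al. Primer: searching for efficient Transformers for language modeling. *NeurIPS*, 2021.
- van Dongen, P. G. J. On the possible occurrence of instantaneous gelation in Smoluchowski's coagulation equation. *J. Phys. A*, 1987.
- Wojtowytsch, S. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.
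- Yang, G., Hu, E. J. Tensor Programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.
- Yarotsky, D., Golikov, E., Gusev, Y. Gradient flow through diagram expansions. arXiv:2602.04548, 2026a.
- Yarotsky, D., Golikov, E., Gusev, Y. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026b.

## A Deferred Proofs

### A.1 Notations

We write $\rho=\|\theta\|$ and $\omega=\theta/\rho$, and use a prime for $d/dt$. The constants $C,c$ may depend on the unit, the loss and previously fixed parameters, but never on $R$ or $A$.

Given $\rho_0\ge1$, the *truncated clock* $\tilde h$ is the minimum of $h$ and the value of $h$ at norm $\rho_0$. Along a driven path it is absolutely continuous. Almost everywhere, its derivative equals $h'$ if $\rho>\rho_0$, and zero otherwise.

### A.2 Useful Lemmas

#### A.2.1 Verification of the examples

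Power units and tensor components are homogeneous and $C^1$, so we take $\bar\psi=\psi$. For power and gated units, the linear forms are $z_i=\langle u,x_i\rangle$.

For gated units, define $\bar\psi$ by replacing $\sigma$ with the function $\bar\sigma$ equal to $s_+z$ for $z\ge0$ and $s_-z$ for $z<0$. Then $\sigma(\rho z)/\rho\to\bar\sigma(z)$ locally uniformly. The only term of $\rho^{-2}D\psi_i(\rho\omega)\xi$ that this does not handle is
$$a\langle v,x_i\rangle\,\sigma'(\rho z_i)\,\langle\xi_u,x_i\rangle .$$
If $z_i=0$ at the limit point, the last factor vanishes for $\xi$ in the span of its face. Otherwise $\sigma'(\rho z_i)\to s_\pm$. This proves Assumption 1. Since $z\sigma''(z)\to0$, the convergence is in $C^2$ away from the kinks, as claimed after Assumption 3. For $\mathrm{softplus}^p$ with $p>1$, the rescaled unit converges to the power unit locally in $C^1$.

In all examples the unit is odd in one block of weights, so $f_0=0$.

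For Assumption 2, consider a power unit or a gate with $s_+\ne s_-$, and nonzero, pairwise non-parallel inputs. Choose $i$ with $g_{0,i}\neq0$, and choose $u$ orthogonal to $x_i$ and to no other input. Take $a=1$ and, for gated units, $v=x_i$. Near this point, exactly one summand of $\langle g_0,\bar\psi\rangle$ fails to be smooth. So this function is not identically zero. Being odd in $a$, it is positive somewhere.

#### A.2.2 Moderate units and Gaussian samples

**Lemma 3.** *Let a path be driven on $[0,t]$ with $\|g\|\le G$, and let $b=1+\|\theta(0)\|$.*

*(a) If $tb^{N-2}\le c(G)$, then $1+\|\theta(s)\|\le2b$ and $\|\theta(s)-\theta(0)\|\le C(G)\,tb^{N-1}$ for all $s\le t$.*

*(b) If $t\sup_{s\le t}(1+\|\theta(s)\|)^{N-2}\le Q$, then $\|\psi(\theta(t))-\psi(\theta(0))\|\le C(G,Q)\,tb^{2N-2}$.*

*Proof.* We have $\|\theta'\|\le CG(1+\|\theta\|)^{N-1}$. Integrating up to the first time at which $1+\|\theta\|=2b$ proves (a). In case (b), Grönwall's inequality gives $1+\|\theta(s)\|\le e^{CGQ}b$. It remains to integrate $\|\frac{d}{ds}\psi(\theta)\|\le CG(1+\|\theta\|)^{2N-2}$. ∎

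**Lemma 4.** *Almost surely, as $R\to\infty$:*

*(a) the set $\{\theta_r(0)/\lambda_R\}_{r\le R}$ converges to the closed unit ball in Hausdorff distance;*

*(b) for each $c\in(0,1)$, at most $R^{1-c^2+o(1)}$ units have $\|\theta_r(0)\|\ge c\lambda_R$;*

*(c) $f(0)\to f_0$, and $\frac1R\sum_r\|\theta_r(0)\|^j$ is bounded for every $j>0$.*

*Proof.* These facts are classical. Recall that $\Pr(\|Z\|\ge x)=e^{-(1+o(1))x^2/2}$.

For each $\delta>0$, the probabilities of the events $\|\theta_r(0)\|\ge(1+\delta)\lambda_r$ are summable. Also, a ball with closure inside the open unit ball contains $Z/\lambda_R$ with probability at least $R^{-1+c}$, for some $c>0$ and all large $R$. It is therefore missed by all $R$ points with probability at most $e^{-R^c}$. Borel–Cantelli, applied to countably many $\delta$ and balls, gives (a).

For $2^{j-1}<R\le2^j$, the count in (b) is at most the number of $r\le2^j$ with $\|\theta_r(0)\|\ge c\lambda_{2^{j-1}}$. This number has mean $2^{j(1-c^2+o(1))}$. Markov's inequality and Borel–Cantelli give (b) for rational $c$, and monotonicity gives it for all $c$. Part (c) is the strong law of large numbers. ∎

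The proofs of Theorems 1 and 3 are deterministic on the event of Lemma 4.

### A.3 Proofs of Lemmas 1 and 2

Apply Assumption 1 with $\xi$ equal to the limiting direction. Euler's identity and compactness of the sphere show that, uniformly in $\omega$ as $\rho\to\infty$,
$$\rho^{-N}\psi(\rho\omega)\to\bar\psi(\omega),\qquad\rho^{1-N}D\psi(\rho\omega)\,\omega\to N\bar\psi(\omega).\tag{5}$$
Along a driven path, $h'=-\frac1N\rho^{1-N}\langle g,D\psi(\theta)\omega\rangle$. Lemma 1 follows from (5) and the growth bound on $D\psi$.

For Lemma 2, define
$$P:=\langle g_0,\psi\rangle,\qquad\bar P:=\langle g_0,\bar\psi\rangle,\qquad\tilde\gamma:=\rho^{-N}P(\theta),\qquad q:=\rho^{1-N}\nabla P(\theta).$$
Let $q_\perp$ be the part of $q$ orthogonal to $\omega$. As $\rho\to\infty$, the vector $q$ is bounded, and (5) gives $\tilde\gamma=\gamma+o(1)$ and $\langle q,\omega\rangle=N\tilde\gamma+o(1)$.

Each face meets the unit sphere in a manifold on which $\bar P$ is smooth. By Sard's theorem, some $\kappa\in(\kappa_1,\kappa_2)$ is a critical value on none of these finitely many manifolds.

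We claim that $\|q_\perp\|\ge c>0$ at all points of sufficiently large norm with $\tilde\gamma=\kappa$. Otherwise there is a sequence of such points with $\rho_j\to\infty$, $\omega_j\to\omega$ and $q_{\perp,j}\to0$. Then $\bar P(\omega)=\kappa$. For every $\xi\perp\omega$ in the span of the face of $\omega$, Assumption 1 gives
$$\partial_\xi\bar P(\omega)=\lim_j\langle q_j,\xi\rangle=\lim_j\big(\langle q_{\perp,j},\xi\rangle+\langle q_j,\omega_j\rangle\langle\omega_j,\xi\rangle\big)=0 .$$
So $\kappa$ is a critical value, a contradiction.

Along an $\eta$-driven path with $\rho\ge1$, we have $\theta'=\rho^{N-1}(q+e)$ with $\|e\|\le C\eta$. Hence, at the level $\tilde\gamma=\kappa$,
$$\tilde\gamma'=\rho^{N-2}\langle q-N\tilde\gamma\omega,\;q+e\rangle\ge\rho^{N-2}\big(c^2-o(1)-C\eta\big)>0,$$
provided $\rho\ge\rho_0$, with $\rho_0$ large and $\eta$ small.

Let $\Omega=\{\rho\ge\rho_0,\ \tilde\gamma\ge\kappa\}$. Increasing $\rho_0$ and decreasing $\eta$, we may assume that $\Omega$ contains $\{\rho\ge\rho_0,\ \gamma\ge\kappa_2\}$, that $\gamma\ge\kappa_1$ on $\Omega$, and, by Lemma 1, that $h'\le-\kappa_1$ on $\Omega$. In particular $\rho'>0$ there. Each constraint defining the closed set $\Omega$ thus has strictly positive derivative when it is tight, so the path cannot leave $\Omega$. The bound on $t_1-t_0$ follows from $h>0$. ∎

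### A.4 Proof of Theorem 1

Let $K:=\sup_{\|\theta\|\ge1}\|\psi(\theta)\|/\|\theta\|^N$. Take a tolerance $\eta_0\le\gamma^*/(10K)$ for which Lemma 2 holds with $(\kappa_1,\kappa_2)=(\gamma^*/4,\gamma^*/2)$. Choose $\delta_0$ so that $\|f-f_0\|\le\delta_0$ implies $\|\nabla\mathcal L(f)+g_0\|\le\eta_0$. For large $R$, this instance of Lemma 2 applies on $[0,\tau]$.

Fix $\epsilon\in(0,1/20]$. Choose $\delta_1\in(0,\delta]$ so small that, while $\|f-f_0\|\le\delta_1$:

- Lemma 1 applies with error $\epsilon\gamma^*$;
- Lemma 2 applies with $\kappa_1=(1-\epsilon)\gamma^*$ and $\kappa_2=(1-\epsilon/2)\gamma^*$.

Let $\rho_0\ge1$ exceed the norm thresholds of all three applications. Let $\tau_1\le\tau$ be the first time at which $\|f-f_0\|\ge\delta_1$. Finally, let $H:=\gamma^*t_R$, which is the clock at norm $\lambda_R$. By Lemma 4(a),
$$\min_r\tilde h_r(0)\ge(1-o(1))H.\tag{6}$$

#### Stage I: Some clock almost runs out

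By Lemma 4(a), some unit starts with clock $(1+o(1))H$ and alignment $\gamma^*-o(1)$. Lemma 2 gives, for large $R$,
$$\tau_1\le(1+o(1))\frac{t_R}{1-\epsilon}\le(1+2\epsilon)t_R .\tag{7}$$
Next, we claim that
$$\min_r\min_{t\le\tau_1}\tilde h_r(t)=o(H).\tag{8}$$
Otherwise, along a subsequence, all norms would be $O(\lambda_R)$ on $[0,\tau_1]$. Lemmas 3(b) and 4(c) would then give $f(\tau_1)-f(0)=O(t_R)$, contradicting $\|f(\tau_1)-f_0\|=\delta_1$.

On $[0,\tau_1]$ we have $\tilde h_r'\ge-(1+\epsilon)\gamma^*$. Combining this with (6) and (8),
$$\tau_1\ge(1-o(1))\,t_R/(1+\epsilon).\tag{9}$$

#### Stage II: The drop is abrupt

Say that a unit is *captured* at the first time in $[0,\tau_1]$, if any, at which $\|\theta_r\|\ge\rho_0$ and $\gamma(\theta_r)\ge\gamma^*/2$. Until then, or until $\tau_1$ if it is never captured, $\tilde h_r'\ge-(\frac12+\epsilon)\gamma^*$. During this period, (6) and (7) give
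$$\tilde h_r\ge\big(1-o(1)-(\tfrac12+\epsilon)(1+2\epsilon)\big)H\ge H/3 .\tag{10}$$
From its capture until $\tau$, a unit satisfies $\gamma\ge\gamma^*/4$ and $h'\le-\gamma^*/4$ by Lemma 2.

By (10), the unit attaining (8) has been captured. Its clock at $\tau_1$ is $o(H)$ and must stay positive, so $\tau-\tau_1=o(t_R)$. Since $\epsilon$ is arbitrary, (7) and (9) prove (i).

#### Stage III: Few units cause the drop

Let $S:=\{r:\min_{t\le\tau}\tilde h_r(t)\le\epsilon H\}$. By the second part of Lemma 1, all truncated clocks change by $o(H)$ on $[\tau_1,\tau]$, uniformly in $r$. So (10) shows that every unit in $S$ was captured before its clock reached $\epsilon H$. At time $\tau$, it therefore has norm at least $\lambda_R$ and alignment at least $\gamma^*/4$. By (5), for large $R$,
$$\langle g_0,\psi(\theta_r(\tau))\rangle\ge\tfrac{\gamma^*}{5}\|\theta_r(\tau)\|^N\qquad(r\in S).\tag{11}$$
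Every $r\in S$ also satisfies
$$\tilde h_r(0)\le\big(\epsilon+(1+\epsilon)(1+2\epsilon)+o(1)\big)H\le(1+5\epsilon)H,$$
that is, $\|\theta_r(0)\|\ge(1+5\epsilon)^{-1/(N-2)}\lambda_R$. By Lemma 4(b), $|S|\le R^{C_N\epsilon}$ for large $R$, where $C_N$ depends only on $N$. We may assume $C_N\epsilon<1$. The contribution of $S$ to $f(0)$ is then $o(1)$.

Units outside $S$ have norm $O(\lambda_R)$ on $[0,\tau]$. By Lemmas 3(b) and 4(c), they contribute $O(t_R)$ to $f(\tau)-f(0)$. This proves (3), after renaming $\epsilon$.

Let $\Sigma:=\frac1R\sum_{r\in S}\|\theta_r(\tau)\|^N$. From (3) and (11),
$$\delta-o(1)\le K\Sigma,\qquad\tfrac{\gamma^*}{5}\Sigma\le\langle g_0,f(\tau)-f_0\rangle+o(1)\le\|g_0\|\delta+o(1).$$
Hence $cR^{1-C_N\epsilon}\le\max_r\|\theta_r(\tau)\|^N\le CR$, which completes (iii). The same inequalities give
$$\mathcal L(f(\tau))-\mathcal L(f_0)\le-\langle g_0,f(\tau)-f_0\rangle+\eta_0\delta\le-\frac{\gamma^*\delta}{10K}+o(1).$$
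This is (ii) with $c=\gamma^*/(20K)$. ∎

### A.5 Proof of Theorem 2

#### A.5.1 Preliminary lemma

**Lemma 5.** *Under Assumption 3, there are $\kappa<\gamma^*$ and $\eta,\rho_0,s_0,C>0$ with the following property. Let $\theta,\hat\theta$ be $\eta$-driven on $[0,t]$ by the same residual. Suppose that $\|\theta(0)\|\ge\rho_0$, $\gamma(\theta(0))\ge\kappa$, and $\hat\theta(0)=(1+s)\theta(0)$ with $0<s\le s_0$. Then*
$$\|\theta(t)\|\le Cs^{-2/(N-2)}\|\theta(0)\| .$$

*Proof.* Let $z:=(\hat\theta-\theta)/\rho$, and let a dot denote $\rho^{2-N}\frac{d}{dt}$. When $\rho$ is large, $\omega$ is near $\mathcal M$ and $z$ is small,
$$\dot z=Jz,\qquad J:=\int_0^1\nabla^2\langle g,\psi_\rho\rangle(\omega+\lambda z)\,d\lambda-\frac{\dot\rho}{\rho}I .$$
At $\omega^*\in\mathcal M$ we have $\nabla\bar P(\omega^*)=N\gamma^*\omega^*$. Homogeneity gives $\nabla^2\bar P(\omega^*)\omega^*=N(N-1)\gamma^*\omega^*$. Second-order optimality gives $\langle\xi,\nabla^2\bar P(\omega^*)\xi\rangle\le N\gamma^*\|\xi\|^2$ for $\xi\perp\omega^*$.

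Put $\epsilon:=\beta/10$. By Assumption 3 and compactness of $\mathcal M$, there is $\zeta\in(0,1)$ such that, whenever $\operatorname{dist}(\omega,\mathcal M)$, $\|z\|$, $\eta$ and $1/\rho$ are all at most $\zeta$,
$$\|J\omega-\beta\omega\|\le\epsilon,\quad\langle\xi,J\xi\rangle\le\epsilon\|\xi\|^2\ \ (\xi\perp\omega),\quad\|\dot\omega\|\le\epsilon,\quad\frac{\dot\rho}{\rho}\le\frac{\beta+\epsilon}{N-2}.\tag{12}$$

Set $s_0:=\zeta/2$ and $\nu:=(1+\zeta/2)^{2-N}<1$. Choose $\epsilon'\in(0,1)$ so that $\nu\frac{1+\epsilon'}{1-\epsilon'}\le\frac{1+\nu}2$, and so that $\gamma\ge(1-\epsilon')\gamma^*$ implies $\operatorname{dist}(\omega,\mathcal M)\le\zeta$. Set $\kappa:=(1-\epsilon'/2)\gamma^*$. By Lemmas 1 and 2, for suitable $\eta\le\zeta$ and $\rho_0\ge1/\zeta$, both paths satisfy on $[0,t]$
$$\gamma\ge(1-\epsilon')\gamma^*,\qquad-(1+\epsilon')\gamma^*\le h'\le-(1-\epsilon')\gamma^* .\tag{13}$$

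Let $t_1$ be the first time at which $\|z\|=\zeta$, or $t$ if there is none. Put $\alpha:=\langle z,\omega\rangle$. Since $J$ is symmetric, (12) gives on $[0,t_1]$
$$\dot\alpha\ge\beta\alpha-2\epsilon\|z\|,\qquad\langle z,\dot z\rangle\le\beta\alpha^2+2\epsilon\|z\|^2 .$$
Initially $\alpha=\|z\|=s$, and $z$ cannot vanish because it solves a linear equation. Whenever $\alpha=\|z\|/2$, the logarithmic derivative of $\alpha/\|z\|$ is at least $\frac34\beta-6\epsilon>0$. Thus $\alpha\ge\|z\|/2$ on $[0,t_1]$, and
$$\frac{\dot\alpha}{\alpha}\ge\beta-4\epsilon\ge\frac{N-2}2\cdot\frac{\dot\rho}{\rho}.$$
Integrating gives $1\ge\alpha(t_1)\ge s\,(\rho(t_1)/\rho(0))^{(N-2)/2}$, so $\rho(t_1)\le s^{-2/(N-2)}\rho(0)$.

If $t_1=t$ we are done. Otherwise $\|\hat\theta(t_1)\|\ge(1+\zeta/2)\rho(t_1)$, so $h(\hat\theta(t_1))\le\nu h(\theta(t_1))$. The clock of $\hat\theta$ stays positive, so (13) gives
$$t-t_1<\frac{\nu\, h(\theta(t_1))}{(1-\epsilon')\gamma^*}.$$
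Applying (13) to $\theta$ now yields $h(\theta(t))\ge\frac{1-\nu}2h(\theta(t_1))$, that is, $\rho(t)\le C\rho(t_1)$. ∎

#### A.5.2 The output cannot respond in time

Let $t_A:=A^{2-N}/\beta$, and let $H:=\gamma^*t_A$ be the clock at norm $A$. Take $\kappa$ from Lemma 5. By Lemma 3(a) and uniform continuity of $\gamma$ on the sphere, there is $c_1\in(0,1)$ with the following property for large $A$. Any $1$-driven path with $A/2\le\|\theta(0)\|\le A$ and $\gamma(\theta(0))<\kappa$ satisfies
$$A/4\le\|\theta(t)\|\le2A,\qquad\gamma(\theta(t))\le(1-c_1)\gamma^*\qquad(t\le c_1t_A).\tag{14}$$
It suffices to treat small $\epsilon$, so assume $(1+\epsilon)^2<\min\{2^{N-2},\,1+c_1^2\}$. Choose $\eta\le1$ and $\rho_0\ge1$ that are valid for Lemma 5, for Lemma 1 with error $\epsilon\gamma^*$, and for Lemma 2 with $\kappa_1=\gamma^*/(1+\epsilon/2)$ and some $\kappa_2\in(\kappa_1,\gamma^*)$.

Suppose that a solution exists on $[0,(1+\epsilon)t_A]$ for arbitrarily large $A$. By dominated convergence, $f(0)\to f_0$, and the density of $\mu_A$ is eventually at most $2(1-\|\theta\|/A)_+^k$ times the Gaussian density.

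Let $T$ be the first time at which $\|g-g_0\|=\eta$, or $(1+\epsilon)t_A$ if there is none. A set of initial points of positive mass has $\gamma\ge\kappa_2$ and $h\le H(1+\epsilon)/(1+\epsilon/2)$. Lemma 2 therefore gives $T<(1+\epsilon)t_A$, so
$$\|g(T)-g_0\|=\eta.\tag{15}$$
On $[0,T]$, every truncated clock decreases by at most $(1+\epsilon)^2H$. We split the initial points into three groups.

*Points with $\|\theta(0)\|\le A/2$.* Their truncated clocks stay above $(2^{N-2}-(1+\epsilon)^2)H$, so their norms are $O(A)$. By Lemma 3(b), they contribute $O(t_A)$ to $f(T)-f(0)$.

*Points with $\|\theta(0)\|>A/2$ and $\gamma(\theta(0))<\kappa$.* By (14), their norms are at most $2A$ until time $c_1t_A$, and afterwards $\tilde h\ge(1+c_1^2-(1+\epsilon)^2)H$. Hence $\|\theta(T)\|\le CA$.

*Points with $\|\theta(0)\|>A/2$ and $\gamma(\theta(0))\ge\kappa$.* Let $s_1:=\min\{s_0,\,1-\|\theta(0)\|/A\}$. For $s\in[s_1/2,s_1]$, the point $(1+s)\theta(0)$ lies in the open ball of radius $A$. By Fubini's theorem in polar coordinates, for almost every $\theta(0)$ one of these points has a path on $[0,T]$. Lemma 5 gives
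$$\|\theta(T)\|\le CA\,(1-\|\theta(0)\|/A)^{-2/(N-2)} .$$

Since $k\ge2N/(N-2)$, the last two groups contribute at most $CA^N\Pr(\|Z\|>A/2)=o(1)$ to $f(T)-f(0)$. Thus $f(T)\to f_0$, contradicting (15). ∎

### A.6 Proof of Theorem 3

Let $L:=\mathcal L(0)+1$. For large $R$, the loss is at most $L$ at all times. Each $\ell_i$ is non-negative with a $1$-Lipschitz derivative, so $\|g(t)\|\le G:=\sqrt{2L}$.

#### A.6.1 Preliminary lemmas

**Lemma 6.** *There is a constant $V$ such that, for every fixed $B$ and all large $R$, the total variations of the functions $g_i|g_i|$ on $[0,Bt_R]$ sum to at most $V$.*

*Proof.* Let $T:=Bt_R$, which is at most $1$ for large $R$. In this proof, $C$ does not depend on $B$. Almost everywhere,
$$\big|(g_i|g_i|)'\big|\le2|g_i|\,|f_i'|\le\frac2R\sum_r|g_i|\,\|\nabla\psi_i(\theta_r)\|\,\|\theta_r'\| .$$
We will show that on $[0,T]$,
$$|g_i|\,\|\nabla\psi_i(\theta_r)\|\le C\|\theta_r'\|+E_r,\qquad\text{where }\ \frac TR\sum_rE_r^2\to0 .\tag{16}$$
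Together with $2E_r\|\theta_r'\|\le E_r^2+\|\theta_r'\|^2$ and (2), this bounds each total variation by $CL+o(1)$, as required.

Fix a unit. Let $b:=1+\|\theta(0)\|$, $\Delta:=\sup_{t\le T}\|\theta(t)-\theta(0)\|$ and $z_i:=\langle u,x_i\rangle$. In the sum $u'=\sum_ig_i\nabla_u\psi_i$, the $i$'th summand is a multiple of $x_i$. Linear independence therefore gives $|g_i|\|\nabla_u\psi_i\|\le C\|u'\|$, and likewise for $v$. It remains to bound $|g_i\partial_a\psi_i|$.

*Power units.* The quantity $\|u\|^2-pa^2$ is conserved. If $|a|\ge b$, then $\|u\|\le C|a|$, and so $|\partial_a\psi_i|=(z_i)_+^p\le C\|\nabla_u\psi_i\|$. If $|a|<b$, then $\|u\|\le Cb$. Thus (16) holds with $E=Cb^p$, by Lemma 4(c).

*Gated units.* The quantity $\|v\|^2-a^2$ is conserved. If $|a|\ge b$, then $\|v\|\le\sqrt2|a|$, and so
$$|\partial_a\psi_i|=|\langle v,x_i\rangle\sigma(z_i)|\le C\|\nabla_v\psi_i\| .$$
If $|a|<b$, then $\|v\|\le\sqrt2b$. To bound $u$, note that at all times
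$$\big|(\|u\|^2-a^2)'\big|=2\Big|\sum_ig_i\,a\langle v,x_i\rangle\big(z_i\sigma'(z_i)-\sigma(z_i)\big)\Big|\le C(b+\Delta)^2 .$$
Hence $|a|<b$ implies $\|u\|^2\le C(b^2+T\Delta^2)$, and we may take $E^2=C(b^4+Tb^2\Delta^2)$. By Lemma 4 and (2),
$$\frac1R\sum_rE_r^2\le C(1+T^2\lambda_R^2L).$$
Since $N=3$, the product $T\lambda_R$ is constant in $R$, while $T\to0$. This proves (16). ∎

**Lemma 7.** *For every $\epsilon'\in(0,G)$ there are $\eta>0$ and $\Lambda>1$ such that the following holds for every fixed $B\ge1$ and all large $R$. If $\|g(Bt_R)\|\ge\epsilon'$, then $\|g(s)-g(Bt_R)\|>\eta$ for some $s\in[Bt_R,\Lambda Bt_R]$.*

*Proof.* Every $\bar g\ne0$ has positive maximal alignment $\gamma^*(\bar g)$. Indeed, choose $i$ with $\bar g_i\neq0$. By linear independence, some $u$ is orthogonal to all other inputs and makes the limiting activation on $x_i$ nonzero. Take $a$ of the appropriate sign and, for gated units, $v=x_i$.

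Let $\eta(\bar g)$ be the tolerance in Lemma 2 for the reference vector $\bar g$, with $\kappa_1=\gamma^*(\bar g)/4$ and $\kappa_2=\gamma^*(\bar g)/2$. Cover the compact set $\{\epsilon'\le\|g\|\le G\}$ by finitely many balls with centers $\bar g$ in this set and radii $\eta(\bar g)/2$. Let $\eta$ be the smallest radius.

Put $t:=Bt_R$. Let $\bar g$ be the center of a ball containing $g(t)$, and let $\omega^*$ be a fixed direction of maximal alignment with $\bar g$. For a small $c\in(0,1)$, set $\varrho:=cB^{-1/(N-2)}\lambda_R$, so that $t\varrho^{N-2}=c^{N-2}/\beta$. By Lemma 4(a), some unit starts at $\varrho(\omega^*+o(1))$. By Lemma 3(a), it moves by at most $Cc^{N-2}\varrho$ up to time $t$. We can therefore fix $c$, independently of $B$, so that at time $t$ its norm is at least $\varrho/2$ and its alignment with $\bar g$ is at least $\kappa_2$.

If $g$ stayed within $\eta$ of $g(t)$ on $[t,\Lambda t]$, Lemma 2 would give
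$$(\Lambda-1)t<\frac{(\varrho/2)^{2-N}}{N(N-2)\kappa_1}\le C't,$$
where $C'$ is independent of $B$ and of the center. Choosing $\Lambda=C'+1$ makes this impossible. ∎

#### A.6.2 Conclusion of the proof

For both losses, there is $\epsilon'\in(0,G)$ such that $\|\nabla\mathcal L(f)\|<\epsilon'$ implies $\mathcal L(f)\le\epsilon$. Take $\eta,\Lambda$ from Lemma 7, fix an integer $M>2nV/\eta^2$, and set $B:=\Lambda^M$.

Suppose that $\mathcal L(f(Bt_R))>\epsilon$ for some large $R$. The loss is non-increasing, so $\|g\|\ge\epsilon'$ on $[0,Bt_R]$. By Lemma 7, in each of the $M$ intervals $[\Lambda^jt_R,\Lambda^{j+1}t_R]$, $0\le j<M$, some coordinate of $g$ changes by more than $\eta/\sqrt n$. Since $\big|x|x|-y|y|\big|\ge(x-y)^2/2$, the total variation in Lemma 6 is at least $M\eta^2/(2n)>V$. This contradiction proves (i).

For (ii), choose $c_2\in(0,1)$ so small that Lemma 3(a) applies on $[0,Bt_R]$ to every unit with $\|\theta_r(0)\|\le c_2\lambda_R$. Set $c:=c_2^2/2$. By Lemma 4(b), for large $R$ all discarded units are of this kind. By Lemmas 3(b) and 4(c), their total contribution to the output changes by $O(t_R)$. Initially it is $o(1)$, because $f(0)\to0$ and the retained units contribute $O(R^{-c}\lambda_R^N)$. This proves (ii).

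Finally, fix $t>0$. Since $Bt_R\to0$, part (i) gives $\limsup_R\mathcal L(f(t))\le\epsilon$. Applying (2) on $[0,Bt_R]$ and on $[Bt_R,t]$ gives
$$\Big(\frac1R\sum_r\|\theta_r(t)-\theta_r(0)\|^2\Big)^{1/2}\le\sqrt{Bt_RL}+\sqrt{t\epsilon}\,.$$
Letting $R\to\infty$ and then $\epsilon\to0$ proves (4). ∎
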